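# Generic loss of edges in planar TV-Hilbert decompositions with a compact operator: application to tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** The TV-Hilbert model splits a grayscale or color image into a cartoon, penalized by the total variation, and a texture $v$, penalized by a quadratic form $\langle v,Kv\rangle$. One takes $K$ compact so that oscillations are cheap, and one expects the cartoon to retain the edges of the image. We prove that, in the plane, these two requirements are generically incompatible. Fix a compact $K$ and a bounded image with bounded variation. After a generic $C^2$ deformation of the image, in the sense of Baire, the jump sets of the image and of its cartoon meet in a set of zero length, for every value of the regularization parameter. For the Osher-Solé-Vese model and for tomography, the same holds for a generic $C^\infty$ deformation. For the $H^{-s}$ norms with $0<s\le 1/2$, the generic cartoon has no edge at all. Finally, we consider the total variation reconstruction, in a bounded convex domain with zero exterior values, of the characteristic function of any Jordan domain compactly contained in it. With complete noiseless Radon data, this reconstruction is always continuous in the domain.

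**Key-words:** Color image decomposition, TV-Hilbert model, jump set, negative Sobolev norms, tomography.

## 1 Introduction

The total variation was brought into image processing by L. Rudin, S. Osher and E. Fatemi [19] because it allows discontinuities. Given an image $f$, their model (ROF) is the case $K=Id$ of the problem

$$\inf_u \int |Du|+\frac1{2\lambda}\|f-u\|_K^2,\qquad \|v\|_K^2=\langle v,Kv\rangle_{L^2}. \tag{1}$$

A minimizer $u$ is called a cartoon of $f$, and $v=f-u$ is the texture. Y. Meyer [16] argued that $v$ should be measured with a weaker norm, which is small on oscillating patterns. This led to the $H^{-1}$ model of S. Osher, A. Solé and L. Vese (OSV) [18], to $H^{-s}$ models [14], and to the general TV-Hilbert model (1) of J.-F. Aujol and G. Gilboa [3]. V. Duval, J.-F. Aujol and L. Vese extended it to color images in [11].

For a Hilbert norm, Meyer's requirement has a simple form: $\|v_n\|_K\to0$ for every sequence converging weakly to $0$ in $L^2$ if and only if $K$ is compact. With $K=A^*A$, problem (1) is also the total variation regularization of a linear inverse problem with data $Af$.

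All these models are used in the expectation that the edges of $f$ go into $u$. For ROF, the relation between the jump sets $J_f$ and $J_u$ is well documented. V. Caselles, A. Chambolle and M. Novaga [7] proved that $J_u\subset J_f$ up to a negligible set. T. Valkonen [20], then A. Chambolle and M. Łasica [9], extended this to other regularizers and to color images, always with a pointwise fidelity term.

With an operator in the fidelity term, the known results are of a different kind. Under a source condition, level lines converge in the Hausdorff sense as $\lambda\to0$ [8, 13]. With finitely many measurements, some minimizer is piecewise constant [4, 5]. For smooth kernels and under a non-degeneracy condition, the reconstruction of a simple piecewise constant image is made of nearby shapes [10]. These results do not say whether an edge of $f$ is an edge of $u$.

We show that it generically is not. Here "generic" means that a bounded image with bounded variation is composed with a diffeomorphism taken in a residual set. All the statements are two-dimensional, and hold for all $\lambda>0$ at once.

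- For every compact $K$, any number of channels and a generic $C^2$ deformation, $J_u\cap J_f$ has zero length (Theorem 3.1). For OSV, tomography, or deblurring with a kernel of bounded variation, $C^2$ can be replaced by $C^\infty$. In contrast, ROF keeps the whole boundary of every $C^2$ shape when $\lambda$ is small.
- For the $H^{-s}$ norms with $0<s\le1/2$, the set $J_u$ itself generically has zero length (Theorem 4.1).
- In grayscale tomography with complete noiseless data, in a convex domain with zero exterior values, the reconstruction is generically continuous in the domain. It is also continuous for every polygonal object and for the characteristic function of every Jordan domain, provided they are compactly contained in the domain (Theorem 5.1).

The first result rests on a competition between two quantities. If an edge is wiggled with amplitude $\tau$ and frequency $N$, the image moves by $o(\sqrt\tau)$ in the norm $\|\cdot\|_K$. The dual variable of the original problem is then almost optimal for all the wiggled problems, with an error $o(\tau)$. But one field cannot be normal to many curves which cross at angles of order $\tau N$, so following the wiggles costs about $(\tau N)^2$. This is of order $\tau$ when the curvature $\tau N^2$ is fixed, however small it is.

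The paper is organized as follows. Section 2 describes the model and the operators. Section 3 proves the generic loss of edges. Section 4 deals with cartoons without edges, and Section 5 with tomography.

## 2 Definitions and first properties of the model

This section fixes the notations and gathers the facts on problem (1) that are needed later.

### 2.1 Notations

Throughout, $\Omega\subset\mathbb R^2$ is a bounded convex open set. Images belong to $L^2=L^2(\Omega,\mathbb R^M)$, with inner product $\langle\cdot,\cdot\rangle$, and are extended by $0$ outside $\Omega$. Matrices carry the Frobenius inner product $z:z'$ and norm $|z|$, so that the channels are coupled as in [11].

Let $O$ be either $\Omega$ (Neumann case) or $\mathbb R^2$ (Dirichlet case). We set

$$|u|_{TV}=|Du|(O)=\sup_{z\in\mathcal B}\langle -\operatorname{div}z,u\rangle,\qquad \mathcal B=\{z\in C^1_c(O,\mathbb R^{M\times2}),\ |z|\le1\}.$$

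Unless otherwise stated, the results hold in both cases.

We use the following facts on a function $u\in BV(\Omega,\mathbb R^M)$, see [1, Chapter 3].

- Its jump set $J_u\subset\Omega$ is covered, up to an $\mathcal H^1$-null set, by countably many compact $C^1$ arcs contained in $\Omega$. At $\mathcal H^1$-almost every other point, $u$ has an approximate limit.
- On a $C^1$ arc $\Gamma\subset\Omega$ with unit normal $\nu$, $u$ has one-sided approximate limits $u^\pm$ almost everywhere. Writing $[u]=u^+-u^-$, the restriction of $Du$ to $\Gamma$ is $[u]\otimes\nu\,\mathcal H^1$.
- Outside $J_u$, the measure $|Du|$ does not charge sets which are $\sigma$-finite for $\mathcal H^1$.

We write $Du=\sigma_u|Du|$, with $|\sigma_u|=1$.

### 2.2 The color TV-Hilbert model

The operator $K:L^2\to L^2$ is always bounded, symmetric and nonnegative, with $\|c\|_K>0$ for every constant $c\neq0$. It need not be injective. In [11], $K$ acts on functions with zero mean and $f-u$ is required to have zero mean. In the Neumann case, extending $K$ by the identity on constants gives the same minimizer.

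**Lemma 2.1.** *Let $f\in L^2$ and $\lambda>0$.*

*(i) Cartoons exist, and $|u|_{TV}+\|u\|_{L^2}$ stays bounded when $\|f\|_{L^2}$ and $1/\lambda$ do.*

*(ii) $u$ is a cartoon if and only if $g=K(f-u)/\lambda$ satisfies*

$$\langle g,w\rangle\le|w|_{TV}\quad\forall w\in L^2,\qquad \langle g,u\rangle=|u|_{TV}. \tag{2}$$

*In that case $g$ belongs to the $L^2$ closure of $\{-\operatorname{div}z,\ z\in\mathcal B\}$.*

*(iii) If $\lambda=1$ and $u'$ is a cartoon of another image $f'$, then*

$$|u'|_{TV}-\langle g,u'\rangle\le\tfrac14\|f'-f\|_K^2. \tag{3}$$

**Proof:** A bound on the energy controls $|u|_{TV}$ and $\|u\|_K$. The Poincaré inequality then controls $u$ minus its mean in $L^2$, and the mean is controlled because $K$ is definite on constants. The direct method and comparison with $0$ give (i).

Condition (2) says that $g$ is a subgradient of the total variation at $u$. The closure property follows from the Hahn-Banach theorem.

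For (iii), let $g'=K(f'-u')$. By (2), $\langle g-g',u\rangle\ge0$. Hence

$$|u'|_{TV}-\langle g,u'\rangle\le\langle g'-g,u'-u\rangle\le\|f'-f\|_K\|u'-u\|_K-\|u'-u\|_K^2,$$

which gives (3). ■

The next lemma is only used in Sections 4 and 5. For grayscale images it holds even with $q=2$ [6]. For color images we use De Giorgi's iteration.

**Lemma 2.2.** *If (2) holds with $g\in L^q(\Omega,\mathbb R^M)$ for some $q>2$, then $u$ is bounded.*

**Proof:** Let $\pi_R$ be the projection on the ball of radius $R$ of $\mathbb R^M$, and set

$$\Theta_R(\rho)=\int_0^\rho(1-R/r)_+\,dr\ \ge\ \frac{(\rho-R)_+^2}{2\rho}.$$

For smooth $w$ we have $|\nabla\pi_R(w)|\le\min(1,R/|w|)|\nabla w|$, hence $|\nabla\pi_R(w)|+|\nabla\Theta_R(|w|)|\le|\nabla w|$. By strict approximation, lower semicontinuity and (2), the function $\Theta=\Theta_R(|u|)$ satisfies

$$|\Theta|_{TV}\le|u|_{TV}-|\pi_R(u)|_{TV}\le\int|g|\,(|u|-R)_+\le\int|g|\,\big(2\Theta+\sqrt{2R\Theta}\big).$$

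Let $A_R=\{|u|>R\}$ and $Y=\|\Theta\|_{L^2}$. For large $R$, $\Theta$ vanishes on half of $\Omega$, so that

$$Y\le C|\Theta|_{TV}\le C\|g\|_{L^2(A_R)}Y+C\sqrt{RY}\,\|g\|_{L^{4/3}(A_R)}.$$

For large $R$ the first term is absorbed, and $Y\le CR\,|A_R|^{3/2-2/q}$. Moreover $Y\ge\Theta_R(R')|A_{R'}|^{1/2}$ for $R'>R$.

With $R_j=(2-2^{-j})R_0$ we obtain $|A_{R_{j+1}}|\le C\,16^j|A_{R_j}|^{3-4/q}$, where $C$ does not depend on $R_0$. Since $3-4/q>1$, this forces $|A_{2R_0}|=0$ once $|A_{R_0}|$ is small enough. ■

### 2.3 Texture norms

**Definition 2.1.** Let $0<s\le1/2$ and $V_s(x)=|x|^{2s-2}$.

- $K$ is *$s$-smoothing* if it is compact and if, for each compact set $Q\subset\Omega$, one has $\|w\|_K\le C_Q\|w\|_{H^{-s}(\mathbb R^2)}$ for all $w\in L^2$ supported in $Q$.
- $K$ is *of Riesz type $s$* if it is bounded from $L^2$ to $L^q$ for some $q>2$ and if $Kw=c\,V_s*w+Sw$ in $\Omega$, where $c>0$ and $S$ is bounded from $L^2$ to $C^1(Q)$ for each compact set $Q\subset\Omega$.

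**Lemma 2.3.** *An operator of Riesz type $s$ is $s$-smoothing.*

**Proof:** It is compact with values in $L^2_{loc}(\Omega)$ and bounded with values in $L^q$, hence compact on $L^2$.

Let $w$ be supported in $Q$. Then $\langle w,V_s*w\rangle=c'\int|\xi|^{-2s}|\hat w|^2\le C\|w\|_{H^{-s}}^2$, because $|\hat w(\xi)|\le C_Q\|w\|_{H^{-s}}$ for $|\xi|\le1$.

For $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $Q$, the symmetric operator $\chi S\chi$ maps $L^2(\mathbb R^2)$ to $H^1(\mathbb R^2)$. By duality and interpolation it maps $H^{-1/2}$ to $H^{1/2}$. Thus $|\langle w,Sw\rangle|\le C\|w\|^2_{H^{-s}}$. ■

**Examples:**

- *The $H^{-s}$ models, $0<s\le1/2$.* Let $K=(-\Delta_N)^{-s}$ on each channel, where $\Delta_N$ is the Neumann Laplacian and $K$ is the identity on constants. This operator is of Riesz type $s$. Indeed, its range lies in $H^{2s}(\Omega)\subset L^q$. With $\bar w$ the mean of $w$,
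$$Kw=\bar w+\frac1{\Gamma(s)}\int_0^\infty t^{s-1}(e^{t\Delta_N}w-\bar w)\,dt,\qquad c\,V_s*w=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{t\Delta}w\,dt .$$
The difference $e^{t\Delta_N}w-e^{t\Delta}w$ solves the heat equation in $\Omega$ with zero initial value. By interior estimates, its $C^1(Q)$ norm is at most $C\|w\|_{L^2}$ for $t\le1$. For $t\ge1$, both integrands are $O(t^{s-2}\|w\|_{L^2})$ in $C^1(Q)$.

- *The OSV model.* For $s>1/2$, and in particular for $s=1$, we have $(-\Delta_N)^{-s}\le C(-\Delta_N)^{-1/2}$. These operators are $1/2$-smoothing.

- *Deblurring.* Let $\|w\|_K=\|\varphi*w\|_{L^2(\mathbb R^2)}$ with $\varphi\in BV(\mathbb R^2)$, $\varphi\neq0$. Since $|\hat\varphi(\xi)|\le C/(1+|\xi|)$, $K$ is $1/2$-smoothing.

- *Tomography.* The Radon transform $\mathcal R:L^2(\Omega)\to L^2(S^1\times\mathbb R)$ is injective, and $\mathcal R^*\mathcal Rw=2|x|^{-1}*w$ [17]. Thus $K=\mathcal R^*\mathcal R$ is of Riesz type $1/2$, with $S=0$.

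## 3 Compact operators: generic loss of the edges

### 3.1 Presentation

For $k\in\{2,3,\dots,\infty\}$, let $\mathcal D^k$ be the set of $C^k$ diffeomorphisms of $\mathbb R^2$ which are equal to the identity outside $\Omega$, with the $C^k$ topology. It is an open subset of a complete metric space, hence a Baire space. A property holds for *generic* $\Phi\in\mathcal D^k$ if it holds on a countable intersection of dense open sets. We write $f_\Phi=f\circ\Phi^{-1}$, so that $J_{f_\Phi}=\Phi(J_f)$.

**Theorem 3.1 (Loss of edges).** *Let $f\in BV\cap L^\infty(\Omega,\mathbb R^M)$. Assume one of the following:*

*(a) $K$ is compact and $k=2$;*

*(b) $K$ is $s$-smoothing, $k$ is finite and $k(1-2s)<2$;*

*(c) $K$ is $1/2$-smoothing and $k=\infty$.*

*Then for generic $\Phi\in\mathcal D^k$, for every $\lambda>0$ and every cartoon $u$ of $f_\Phi$,*

$$\mathcal H^1(J_u\cap J_{f_\Phi})=0 .$$

Compactness cannot be dropped, as the following classical observation shows.

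**Proposition 3.1.** *Let $K=Id$, $M=1$, and let $E$ be an open set of class $C^2$ with $\bar E\subset\Omega$. For small $\lambda$, the cartoon of $\mathbf 1_E$ jumps at $\mathcal H^1$-almost every point of $\partial E$.*

**Proof:** Extend the outer normal of $E$ to a field $z\in C^1_c(\Omega,\mathbb R^2)$ with $|z|\le1$, and let $g_0=\operatorname{div}z$. By (2), $\mathbf 1_E$ is the cartoon of $\mathbf 1_E+\lambda g_0$. The grayscale ROF solution map is a contraction in $L^\infty$ [2]. Hence the cartoon $u$ of $\mathbf 1_E$ satisfies $\|u-\mathbf 1_E\|_\infty\le\lambda\|g_0\|_\infty$, which is less than $1/2$ for small $\lambda$. ■

### 3.2 Random deformations of an edge

We measure how much of a compact $C^1$ arc $\Gamma\subset\Omega$ is an edge of $u$ by

$$m(u,\Gamma)=\int_\Gamma\min(|[u]|,1)\,d\mathcal H^1 .$$

In this subsection $f\in BV\cap L^\infty$, $k$ is finite, and (a) or (b) holds. We assume that, in some orthonormal coordinates, $\Gamma=\{(x,\gamma(x)),\ x\in I\}$, with $I$ a compact interval and $\gamma\in C^1(I)$.

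Fix two cutoff functions with values in $[0,1]$: $\beta\in C_c^\infty(\Omega)$, equal to $1$ on $\Gamma$, and $\theta\in C_c^\infty((-1,2))$, equal to $1$ on $[0,1]$. Fix $\eta>0$. For a large integer $N$, set $\tau=\eta N^{-k}$ and

$$\psi(x)=\tau\sum_{j\in\mathbb Z}\big(a_j+b_j(Nx-j)\big)\,\theta(Nx-j),\qquad \Psi(x,y)=\big(x,\ y+\psi(x)\beta(x,y)\big),$$

where the $a_j,b_j$ are independent and uniform in $[-1,1]$. We have $|\psi|\le9\tau$ and $|\psi^{(l)}|\le C_l\tau N^l$. Hence, for large $N$, $\Psi\in\mathcal D^\infty$, the arc $\Psi(\Gamma)$ is the graph of $\gamma+\psi$, and

$$\|\Psi-Id\|_{C^k}\le C\eta, \tag{4}$$

with $C$ independent of $\eta$ and $N$.

**Lemma 3.1.** *As $N\to\infty$, $\|f_\Psi-f\|_K=o(\tau N)$, uniformly with respect to the coefficients $a_j,b_j$.*

**Proof:** Let $\Psi_r=Id+r(\Psi-Id)$ for $0\le r\le1$. These diffeomorphisms have Jacobian $1+O(\tau)$. For smooth $w$,

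$$w\circ\Psi-w=\psi\beta\int_0^1(\partial_yw)\circ\Psi_r\,dr .$$

Therefore $w\circ\Psi-w$ and $Tw:=w_\Psi-w$ have $L^p$ norms at most $C\tau\|\nabla w\|_{L^p}$, for $p=1,2$. By approximation, $\|Tf\|_{L^1}\le C\tau$.

*Case (a).* Since $f$ is bounded, $Tf/\sqrt\tau$ is bounded in $L^2$ and tends to $0$ in $L^1$. Whatever coefficients are chosen for each $N$, it tends weakly to $0$ in $L^2$. As $K$ is compact, $\|Tf\|_K=o(\sqrt\tau)$ uniformly. This is the claim, because $\tau N=\sqrt{\eta\tau}$.

*Case (b).* On $\mathbb R^2$, the adjoint of $T$ is $T^*w=(w\circ\Psi)\det D\Psi-w$. Both $T$ and $T^*$ have norm $O(\tau)$ from $H^1$ to $L^2$. Thus $T$ has norm $O(1)$ on $L^2$, and norm $O(\tau)$ from $H^1$ to $L^2$ and from $L^2$ to $H^{-1}$. By interpolation,

$$\|Tw\|_{H^{-s}}\le C\tau^{\alpha+s}\|w\|_{H^\alpha},\qquad 0\le\alpha\le1-s .$$

The extension of $f$ by zero is in $BV\cap L^\infty(\mathbb R^2)$. Hence $\|f(\cdot+h)-f\|_{L^2}^2\le C|h|$, and $f\in H^\alpha$ for all $\alpha<1/2$. Since $k(1-2s)<2$, we can choose $\alpha\in(0,1/2)$ with $\alpha+s>1-1/k$. As $Tf$ is supported in the support of $\beta$, we get $\|Tf\|_K=o(\tau^{1-1/k})=o(\tau N)$. ■

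**Proposition 3.2.** *Let $n\ge1$ and $\lambda=1$. With probability tending to $1$ as $N\to\infty$, one has $m(u,\Psi(\Gamma))<1/n$ for every $t\in[0,n]$ and every cartoon $u$ of $tf_\Psi$.*

**Proof:** *Step 1: a few fields are almost optimal for all the deformed images.* For each $t_i=i\tau\in[0,n]$, $i\in\mathbb N$, let $g_i$ be the function in (2) associated with a cartoon of $t_if$. By Lemma 2.1 (ii), there is $z_i\in\mathcal B$ with $\|g_i+\operatorname{div}z_i\|_{L^2}\le\tau^2$. These fields are not random.

Let $u$ be a cartoon of $tf_\Psi$, and choose $i$ with $|t-t_i|\le\tau$. By Lemma 2.1 (i), $\|u\|_{L^2}\le C$. By (3) and Lemma 3.1,

$$\int_O(1-z_i:\sigma_u)\,d|Du|=|u|_{TV}+\langle\operatorname{div}z_i,u\rangle\le\tfrac14\|tf_\Psi-t_if\|_K^2+C\tau^2=o(\tau^2N^2).$$

Since $|z_i|\le1=|\sigma_u|$, we have $|z_i-\sigma_u|^2\le2(1-z_i:\sigma_u)$. Hence

$$\int_O|z_i-\sigma_u|^2\,d|Du|=o(\tau^2N^2), \tag{5}$$

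uniformly in $t$, $u$ and the coefficients.

*Step 2: a fixed field is rarely normal to the random curve.* For large $N$, the slopes $p$ of $\Psi(\Gamma)$ satisfy $\sqrt{1+p^2}\le L$, where $L=2+\max|\gamma'|$. We only consider such slopes. Let $\nu_p=(-p,1)/\sqrt{1+p^2}$ and fix $\varepsilon>0$. Say that $p$ is *$i$-aligned* at a point $X$ if

$$|z_i(X)-b\otimes\nu_p|\le\varepsilon\tau N\quad\text{for some unit vector }b\in\mathbb R^M .$$

If $p$ and $p'$ are $i$-aligned at the same point, then $|b\otimes\nu_p-b'\otimes\nu_{p'}|\le2\varepsilon\tau N$. Applying this matrix to the vector $(1,p)$ gives

$$|p-p'|\le2L^2\varepsilon\tau N. \tag{6}$$

Let $Z_i$ be the closed set of those $x\in I$ such that $\gamma'(x)+\psi'(x)$ is $i$-aligned at $(x,\gamma(x)+\psi(x))$.

Fix $x\in I\cap[j/N,(j+1)/N]$. When the other coefficients are frozen, the map $(a_j,b_j)\mapsto(\psi(x),\psi'(x))$ is affine with determinant $\tau^2N$. So the pair $(\psi(x),\psi'(x))$ has a density bounded by $1/(4\tau^2N)$. By (6) and the bound $|\psi|\le9\tau$, the event $x\in Z_i$ confines this pair to a deterministic set of area at most $18\tau\cdot2L^2\varepsilon\tau N$. Therefore

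$$\mathbb P(x\in Z_i)\le9L^2\varepsilon,\qquad \mathbb E|Z_i|\le9L^2|I|\varepsilon .$$

*Step 3: all the fields at once.* We have $|Z_i|=\sum_jY_j$, where $Y_j=|Z_i\cap[j/N,(j+1)/N]|\in[0,1/N]$, and at most $N|I|+2$ indices contribute. The variable $Y_j$ depends only on the coefficients of index $j-1$, $j$ and $j+1$. Within each residue class of $j$ modulo $3$, the $Y_j$ are thus independent. Hoeffding's inequality, applied to each class, gives

$$\mathbb P\big(|Z_i|>\mathbb E|Z_i|+\varepsilon\big)\le3e^{-c\varepsilon^2N}.$$

There are at most $1+n/\tau=O(N^k)$ indices $i$. So with probability tending to $1$, we have $|Z_i|\le(9L^2|I|+1)\varepsilon$ for all $i$.

*Step 4: conclusion.* Assume this event holds, and let $t,u,i$ be as in Step 1. At $|Du|$-almost every point of $\Psi(\Gamma)$, $\sigma_u=b\otimes\nu_p$, where $|b|=1$ and $p$ is the slope of the curve. Above $I\setminus Z_i$ we therefore have $|z_i-\sigma_u|>\varepsilon\tau N$. By (5),

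$$m(u,\Psi(\Gamma))\le L|Z_i|+\frac1{(\varepsilon\tau N)^2}\int_O|z_i-\sigma_u|^2\,d|Du|\le L(9L^2|I|+1)\varepsilon+o(1).$$

It suffices to choose $\varepsilon$ so that the first term is less than $1/(2n)$. ■

### 3.3 Proof of Theorem 3.1

A function $u$ is a cartoon of $f$ with parameter $\lambda$ if and only if $u/\lambda$ is a cartoon of $f/\lambda$ with parameter $1$. We thus take $\lambda=1$ and vary the contrast. For a compact $C^1$ arc $\Gamma\subset\Omega$ and an integer $n\ge1$, let

$$F(\Gamma,n)=\big\{\Phi\in\mathcal D^k:\ m(u,\Phi(\Gamma))\ge1/n\ \text{ for some }t\in[0,n]\text{ and some cartoon }u\text{ of }tf_\Phi\big\}.$$

Since countably many arcs cover $J_f$ up to a null set, it is enough to show that each $F(\Gamma,n)$ is closed and has empty interior.

*The set is closed.* Let $\Phi_j\in F(\Gamma,n)$ converge to $\Phi$, with associated $t_j$ and $u_j$. By Lemma 2.1 (i), we may assume that $t_j\to t$, and that $u_j\to u$ in $L^1$ and weakly in $L^2$. As $K$ is compact, $g_j=K(t_jf_{\Phi_j}-u_j)$ converges strongly to $g=K(tf_\Phi-u)$. So $g$ satisfies the inequality in (2), and

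$$|u|_{TV}\le\lim|u_j|_{TV}=\lim\langle g_j,u_j\rangle=\langle g,u\rangle\le|u|_{TV}.$$

Thus $u$ is a cartoon of $tf_\Phi$, the convergence is strict, and $|Du_j|$ converges weakly to $|Du|$.

Let $\mu_j$ be the measure $\min(|[u_j]|,1)\mathcal H^1$ on $\Phi_j(\Gamma)$. It is bounded above both by $|Du_j|$ and by the length measure of $\Phi_j(\Gamma)$. A weak cluster point $\mu$ has mass at least $1/n$, and it is bounded above both by $|Du|$ and by the length measure of $\Phi(\Gamma)$. Hence $\mu\le\min(|[u]|,1)\mathcal H^1$ on $\Phi(\Gamma)$, and $\Phi\in F(\Gamma,n)$.

*Its interior is empty.* Suppose that $F(\Gamma,n)$ contains a nonempty open set $\mathcal U$. After shrinking $\mathcal U$, we can cut $\Gamma$ into arcs $\Gamma_1,\dots,\Gamma_l$ such that each $\Phi(\Gamma_i)$ is a $C^1$ graph for all $\Phi\in\mathcal U$. The closed sets $F(\Gamma_i,ln)$ cover $\mathcal U$, so one of them has an interior point $\Phi_1\in\mathcal U$.

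Then $\Psi\circ\Phi_1\in F(\Gamma_i,ln)$ for every $\Psi\in\mathcal D^\infty$ close enough to the identity in $C^{k'}$. Here $k'=k$ in cases (a) and (b). In case (c), $k'\ge2$ is some finite integer, and it satisfies (b) with $s=1/2$.

Choose $\eta$ so small that, by (4), all the random maps $\Psi$ built with $k'$ are close enough to the identity. Proposition 3.2, applied to $f_{\Phi_1}$, $\Phi_1(\Gamma_i)$ and $ln$, provides one of them with $\Psi\circ\Phi_1\notin F(\Gamma_i,ln)$. This is a contradiction. ■

**Remark 3.1.** One may add a fixed texture or noise $h\in L^2$. The same proof, with data $t(f_\Phi+h)$, shows that for generic $\Phi$ every cartoon $u$ of $f_\Phi+h$ satisfies $\mathcal H^1(J_u\cap J_{f_\Phi})=0$.

## 4 Cartoons without edges

Theorem 3.1 allows the cartoon to have edges in wrong places. We now exclude this for operators of Riesz type, by adapting to a nonlocal fidelity the inner variations of [20, 9].

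Let $\omega(t)=t^{2s}$ if $s<1/2$, and $\omega(t)=t\log(1/t)$ if $s=1/2$. In both cases $t=o(\omega(t))$ as $t\to0$. For a unit vector $e$, write $\delta_tw(x)=w(x+te)-w(x-te)$.

**Lemma 4.1.** *Let $0<s\le1/2$ and $v\in L^\infty(\Omega,\mathbb R^M)$. For small $t>0$, $|\delta_t(V_s*v)(x)|\le C\omega(t)$, uniformly in $x\in\Omega$ and in $e$. If $v$ has one-sided approximate limits $v^\pm$ at $x$ in the direction $\nu$, possibly equal, then*

$$\lim_{t\to0}\frac{\delta_t(V_s*v)(x)}{\omega(t)}=c_s\operatorname{sign}(e\cdot\nu)\,|e\cdot\nu|^{2s}\,(v^+-v^-),\qquad c_s>0 .$$

**Proof:** We have $\delta_t(V_s*v)(x)=\int W_t(y)\,v(x+y)\,dy$, where $W_t(y)=V_s(y-te)-V_s(y+te)$ is odd. Write

$$v(x+y)=v^-+(v^+-v^-)\mathbf 1_{\{y\cdot\nu>0\}}+w(y).$$

The function $w$ is bounded, and the mean $\epsilon(r)$ of $|w|$ on the disc $\{|y|<r\}$ tends to $0$ with $r$.

Let $s<1/2$. Then $W_1\in L^1(\mathbb R^2)$ and $W_t(y)=t^{2s-2}W_1(y/t)$. This gives the uniform bound, and shows that $w$ contributes $t^{2s}\int W_1(y)w(ty)\,dy=o(t^{2s})$. The constant contributes $0$. Integrating first along the lines orthogonal to $\nu$, we find with $a=e\cdot\nu$:

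$$\int_{y\cdot\nu>0}W_1=c\int_0^\infty\big(|r-a|^{2s-1}-|r+a|^{2s-1}\big)\,dr=\frac cs\operatorname{sign}(a)|a|^{2s}.$$

Let $s=1/2$. We may integrate on the disc of radius $R=1+\operatorname{diam}\Omega$. The region $|y|<2t$ contributes $O(t)$. Elsewhere $W_t(y)=2t\,(e\cdot y)|y|^{-3}+O(t^2|y|^{-3})$. This gives the uniform bound. The constant contributes $0$, and the integral of $W_t$ on the half disc is $4(e\cdot\nu)\,t\log(1/t)+O(t)$. Splitting into dyadic annuli, the contribution of $w$ is at most

$$Ct+Ct\sum_{j\ge0,\ 2^{-j}R\ge t}\epsilon(2^{-j}R)=o\big(t\log(1/t)\big).\qquad ■$$

**Proposition 4.1.** *Let $K$ be of Riesz type $s\in(0,1/2]$. Let $f\in L^\infty(\Omega,\mathbb R^M)$ have locally bounded variation in an open set $U\subset\Omega$. Then every cartoon $u$ of $f$ satisfies*

$$|[u]|^2\le[u]\cdot[f]\qquad\mathcal H^1\text{-a.e. on }J_u\cap U .$$

**Proof:** By Lemma 2.2, $v=f-u$ is bounded. By Lemma 4.1, $g=Kv/\lambda$ is continuous in $\Omega$.

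Let $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$. For small $|\tau|$, set $\phi_\tau(x)=x+\tau\chi(x)e$ and $u_\tau=u\circ\phi_\tau^{-1}$. By change of variables,

$$|u_\tau|_{TV}=\int_O\big|\sigma_u\,(D\phi_\tau)^{-1}\det D\phi_\tau\big|\,d|Du| .$$

The matrix $(D\phi_\tau)^{-1}\det D\phi_\tau$ is affine in $\tau$, and the Frobenius norm is smooth near the unit sphere. Together with (2), this gives

$$\langle g,u_\tau+u_{-\tau}-2u\rangle\le|u_\tau|_{TV}+|u_{-\tau}|_{TV}-2|u|_{TV}\le C\tau^2 .$$

The function $h_\tau(x)=\int_0^{\tau\chi(x)}g(x+te)\,dt$ is continuous with compact support, and $\partial_eh_\tau=(g\circ\phi_\tau)\det D\phi_\tau-g$ is continuous. Hence $\langle g,u_\tau-u\rangle=-\int h_\tau\cdot dD_eu$. Adding the identities for $\tau$ and $-\tau$, we obtain for $\tau>0$:

$$\int\Big(\int_0^{\tau\chi(x)}\delta_tg(x)\,dt\Big)\cdot dD_eu(x)\ge-C\tau^2 . \tag{7}$$

We divide (7) by $\tau\omega(\tau)$ and let $\tau\to0$. The right-hand side tends to $0$, and so does the contribution of $S$, since $\delta_tSv=O(t)$ on the support of $\chi$.

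At $|Du|$-almost every point of $U\setminus J_u$, $v$ has an approximate limit. At $\mathcal H^1$-almost every point of $J_u\cap U$, it has one-sided limits in the direction of the normal $\nu$ to $J_u$. Lemma 4.1 and dominated convergence yield

$$\int_{J_u}\chi^{1+2s}\,|e\cdot\nu|^{1+2s}\,[v]\cdot[u]\,d\mathcal H^1\ge0 .$$

As $\chi$ and $e$ are arbitrary, $[f-u]\cdot[u]\ge0$ almost everywhere on $J_u\cap U$. ■

**Theorem 4.1 (No edges).** *Let $K$ be of Riesz type $s\in(0,1/2]$, for instance $K=(-\Delta_N)^{-s}$, and let $f\in BV\cap L^\infty(\Omega,\mathbb R^M)$. Let $k\ge2$ satisfy $k(1-2s)<2$, the value $k=\infty$ being allowed when $s=1/2$. Then for generic $\Phi\in\mathcal D^k$, for every $\lambda>0$ and every cartoon $u$ of $f_\Phi$,*

$$\mathcal H^1(J_u)=0 .$$

**Proof:** By Proposition 4.1, $\mathcal H^1(J_u\setminus J_{f_\Phi})=0$. By Lemma 2.3 and Theorem 3.1, $\mathcal H^1(J_u\cap J_{f_\Phi})=0$ for generic $\Phi$. ■

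**Remark 4.1.** Proposition 4.1 fails for every $s>1/2$. (For the $H^{-1}$ total variation flow, the creation of jumps is known [12].) Take the Neumann case with $\Omega=(0,\pi)^2$, $K=(-\Delta_N)^{-s}$, $f=\cos x_1$ and $u=a\operatorname{sign}(\cos x_1)$. With $t=x_1-\pi/2$,

$$K(f-u)=\zeta'(t),\qquad\zeta(t)=\cos t-\frac{4a}\pi\sum_{n\text{ odd}}\frac{\cos nt}{n^{2+2s}} .$$

For odd $n\ge1$ and $|t|\le\pi/2$, we have $|\cos nt|\le n\cos t$ and $1-\cos nt\le n^2(1-\cos t)$. If $0<\frac{4a}\pi\sum_{n\text{ odd}}n^{-2s}<1$, it follows that $0\le\zeta\le\zeta(0)$ and $\zeta(\pm\pi/2)=0$. Then (2) holds with $\lambda=\zeta(0)$: the cartoon of a cosine is a step. For OSV, cartoons may therefore have edges, and Theorem 3.1 says that these edges are generically misplaced.

## 5 Application to tomography

In this section $M=1$ and we are in the Dirichlet case. For $f\in L^\infty(\Omega)$, the reconstruction $u$ is the unique solution of

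$$\inf\Big\{|Du|(\mathbb R^2)+\frac1{2\lambda}\|\mathcal Ru-\mathcal Rf\|^2_{L^2(S^1\times\mathbb R)},\quad u\in L^2(\mathbb R^2),\ u=0\text{ outside }\Omega\Big\}. \tag{8}$$

This is problem (1) with $Kw=2|x|^{-1}*w$. We say that $u$ is continuous if it has a continuous representative in $\Omega$.

**Theorem 5.1 (Continuity of the reconstruction).** *The solution of (8) is continuous for every $\lambda>0$ in each of the following cases:*

*(i) $f=\mathbf 1_E$, where $E$ is the interior of an arbitrary Jordan curve contained in $\Omega$;*

*(ii) $f$ is bounded and belongs to $W^{1,1}_{loc}(\Omega\setminus\Sigma)$, where $\Sigma\subset\Omega$ is a compact set containing no closed embedded $C^2$ curve, for instance a finite union of segments;*

*(iii) $f=(f_0)_\Phi$, where $f_0\in BV\cap L^\infty(\Omega)$ is given and $\Phi\in\mathcal D^\infty$ is generic.*

### 5.1 Level lines

By Lemmas 2.2 and 4.1, $g=K(f-u)/\lambda$ is continuous with modulus $Ct\log(1/t)$. We first recall the usual description of the level sets, see [7, 8].

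Let $E_t=\{x\in\Omega,\ u(x)>t\}$. Set $h_t=\mathbf 1_{E_t}$ for $t\ge0$ and $h_t=\mathbf 1_{E_t}-\mathbf 1_\Omega$ for $t<0$. Then $u=\int h_t\,dt$, and the coarea formula reads $|u|_{TV}=\int|h_t|_{TV}\,dt$. By (2), for almost every $t$,

$$\langle g,h_t\rangle=|h_t|_{TV}. \tag{9}$$

For such $t$, $E_t$ minimizes $P(E;\Omega)-\int_Eg$ under compactly supported perturbations in $\Omega$, where $P$ is the perimeter.

Since $g$ is bounded, the regularity theory of almost minimizers of the perimeter applies [15, Part III]. In the plane it states that, after modifying $E_t$ on a null set, $\partial E_t\cap\Omega$ is a one-dimensional $C^1$ submanifold with $E_t$ locally on one side. The Euler-Lagrange equation says that its curvature is $g$, so it is of class $C^2$. An arclength parametrization $X$ which leaves $E_t$ on its left solves

$$X'=(\cos\vartheta,\sin\vartheta),\qquad\vartheta'=g(X). \tag{10}$$

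**Lemma 5.1.** *If $u$ is not continuous, there are a level $t$ satisfying (9), a connected component $\Gamma$ of $\partial E_t\cap\Omega$, and $\delta>0$, such that $|[u]|\ge\delta$ almost everywhere on $\Gamma$.*

**Proof:** There is a point $x\in\Omega$ at which the essential lower and upper limits of $u$ differ. Choose levels $t_1<t_2$ strictly between them which satisfy (9). Then $x\in\partial E_{t_1}\cap\partial E_{t_2}$.

Since $E_{t_2}\subset E_{t_1}$, the two boundaries have the same oriented tangent at any common point. The modulus of continuity of $g$ satisfies Osgood's condition $\int_0\frac{dt}{t\log(1/t)}=\infty$, so the Cauchy problem for (10) has a unique solution. The two boundaries therefore coincide near any common point.

Their intersection is thus open and closed in $\partial E_{t_1}\cap\Omega$, and it contains the component $\Gamma$ of $x$. Near each point of $\Gamma$, $u>t_2$ almost everywhere on one side and $u\le t_1$ almost everywhere on the other. We take $\delta=t_2-t_1$. ■

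The next lemma is a dilation argument in the spirit of Pohozaev's identity. The total variation and the norm $\|\cdot\|_K$ scale differently, and this prevents the true contour from being a level line.

**Lemma 5.2.** *Let $f=\mathbf 1_E$, where $E$ is the interior of a closed embedded $C^2$ curve contained in $\Omega$. If $t$ satisfies (9), then $\partial E$ is not a component of $\partial E_t\cap\Omega$.*

**Proof:** Place the origin in $\Omega$. For $r\le1$, let $\varphi(r)=\int_{rE}g$. Then $\varphi'(1)=\int_{\partial E}g\,x\cdot\nu\,d\mathcal H^1$, where $\nu$ is the outer normal.

Assume that $\partial E$ is a component of $\partial E_t\cap\Omega$. Let $\varsigma=1$ if $E_t$ lies locally on its inner side, and $\varsigma=-1$ otherwise. Then $|h_t-\varsigma\mathbf 1_E|_{TV}=|h_t|_{TV}-P(E)$. By (2) and (9),

$$P(E)\ge\varsigma\int_Eg=\langle g,h_t\rangle-\langle g,h_t-\varsigma\mathbf 1_E\rangle\ge P(E).$$

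Moreover $g=\varsigma\kappa$ on $\partial E$, where $\kappa$ is the curvature of $E$. Minkowski's formula $\int_{\partial E}\kappa\,x\cdot\nu\,d\mathcal H^1=P(E)$ then gives

$$\varphi'(1)=\varphi(1)=\varsigma P(E)\neq0 . \tag{11}$$

On the other hand, let $v=f-u$, $u_r=u(\cdot/r)$ and $v_r=v(\cdot/r)$. Since $\Omega$ is convex, $u_r$ and $v_r$ vanish outside $\Omega$ for $0<r\le1$. We have $|u_r|_{TV}=r|u|_{TV}$ and $\|v_r\|_K=r^{3/2}\|v\|_K$. By (2) and the Cauchy-Schwarz inequality,

$$\varphi(r)=\langle g,u_r\rangle+\frac1\lambda\langle Kv,v_r\rangle\le r\,|u|_{TV}+\frac{r^{3/2}}\lambda\|v\|_K^2,$$

with equality at $r=1$. Comparing the left derivatives at $r=1$, we get

$$\varphi'(1)\ge|u|_{TV}+\frac3{2\lambda}\|v\|_K^2=\varphi(1)+\frac1{2\lambda}\|v\|_K^2 .$$

By (11), $\|v\|_K=0$. Hence $g=0$ and $\varphi(1)=0$, which contradicts (11). ■

### 5.2 Proof of Theorem 5.1

Assume that $u$ is not continuous, and let $\Gamma$ be given by Lemma 5.1. Then $\mathcal H^1(J_u)>0$. In case (iii), this contradicts Theorem 4.1.

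In case (i), set $\Sigma=\partial E$. In cases (i) and (ii), $f$ has no jump in $U=\Omega\setminus\Sigma$. By Proposition 4.1, $\Gamma\cap U$ has zero length. Being relatively open in $\Gamma$, it is empty.

So $\Gamma$ is a connected one-dimensional $C^2$ submanifold, closed in $\Omega$ and contained in the compact set $\Sigma$. It is therefore a closed embedded curve. In case (ii), this is excluded by assumption.

In case (i), no proper subset of a Jordan curve is a Jordan curve, so $\Gamma=\partial E$. In particular $\partial E$ is of class $C^2$, and Lemma 5.2 gives a contradiction. ■

**Remark 5.1.** For every $w\in BV(\Omega)$ we have $\|f-u\|_K^2\le\|f-w\|_K^2+2\lambda|w|_{TV}$. Hence $\|f-u\|_K\to0$ as $\lambda\to0$. In case (i), $u$ is thus not constant in $\Omega$ for small $\lambda$. The reconstruction of a two-valued object then takes a whole interval of values.

**Remark 5.2.** These results concern exact jumps in the continuous setting. They give no lower bound on the width of the transition which replaces an edge, or on the distance by which an edge moves. They are compatible with the convergence of level lines proved in [8, 13, 10]. They do not apply to Meyer's $G$ norm, which is not a Hilbert norm. We do not know whether the restriction $k(1-2s)<2$ is needed when $s<1/2$.
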